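\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{mdframed}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\let\le\leqslant
\let\ge\geqslant

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\step}[1]{$\mathbf{#1}^{\circ}$}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\veps}{\varepsilon}
\newcommand{\Herm}{\mathbf{H}}
\newcommand{\Dens}{\boldsymbol{\Delta}}
\newcommand{\Ent}{\mathsf{Ent}^{\mathsf{H}}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
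\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\artanh}{artanh}

\title{Quantum Entropy-Smooth Interpolation Costs a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order data on the simplex can be interpolated by a convex function that is $L$-smooth relative to negative entropy as soon as every two data points can, and one of the interpolants is pointwise minimal. We determine what remains of this for density matrices and the von Neumann entropy. If the data points have eigenvalues at least~$\delta$, then pairwise inequalities guarantee an interpolant with constant $(2+5\log(1/\delta))L$, in every dimension and for any number of points. On matrices with eigenvalues at least~$\delta$, this interpolant lies below all $L$-smooth ones. The logarithm cannot be removed by inspecting more points at a time: for every~$k$, there are data on $3\times 3$ matrices of which any $k$ points have an $L$-smooth interpolant, while the whole set requires the constant $\Omega(k^{-6}L\log(1/\delta))$. Thus the class has no Whitney-type finiteness principle, even in a fixed dimension. The same logarithmic loss is necessary for minimality, already for two data points on $2\times 2$ matrices.
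\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about recognizing the values and gradients of entropy-smooth convex functions of a density matrix. Let $\Herm^d$ be the space of Hermitian $d\times d$ matrices, $d\ge 2$, with $\ip{A}{B}=\tr(AB)$. We consider the spectraplex and its truncation at a level $0<\delta\le 1/d$,
\[
\Dens_d=\{X\in\Herm^d: X\succeq 0,\ \tr X=1\},
\qquad
\Dens_d(\delta)=\{X\in\Dens_d: X\succeq \delta I\}.
\]
The Bregman divergence of the negative von Neumann entropy $h(X)=\tr(X\log X)$ is the quantum relative entropy $D(X,U)=\tr(X(\log X-\log U))$. Smoothness relative to~$h$, in the sense of~\cite{BBT,LFN}, underlies the analysis of quantum Blahut--Arimoto algorithms~\cite{HSF}. Aguirre and Ostrovskii~\cite{AO} proved that, in high dimension, first-order methods cannot be accelerated on the following class.

\begin{definition}
A convex function $F:\Dens_d\to\R$, continuously differentiable on $\ri(\Dens_d)$, belongs to $\Ent_d(L)$ if
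\begin{equation}
\label{eq:sandwich}
\ip{G_F(U)}{X}\le F(X)\le \ip{G_F(U)}{X}+LD(X,U)
\qquad\forall (X,U)\in\Dens_d\times\ri(\Dens_d).
\end{equation}
Here $G_F(U):=\nabla F(U)+(F(U)-\ip{\nabla F(U)}{U})I$ is called the \emph{tangent} of $F$ at~$U$.
\end{definition}

The tangent encodes both the value of $F$ at $U$ and its gradient along~$\Dens_d$. Accordingly, \emph{data} are a finite family $\cI=\{(X_i,G_i)\}_{i\in[N]}$ of points $X_i\in\ri(\Dens_d)$ and matrices $G_i\in\Herm^d$, and $F$ \emph{interpolates} $\cI$ if $G_F(X_i)=G_i$ for all~$i$. We say that $\cI$ \emph{lies in} $\Dens_d(\delta)$ if all the $X_i$ do. The existence of an interpolant is what makes the answers of a resisting oracle legitimate, and what makes a performance estimation program tight~\cite{DT,THG}.

A necessary condition for an interpolant in $\Ent_d(L)$ is Bregman cocoercivity~\cite{DEH}, which here reads
\begin{equation}
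\label{eq:pair}
\tr\exp\big(\log X_i+L^{-1}(G_j-G_i)\big)\le 1
\qquad\forall i,j\in[N].
\end{equation}
For diagonal matrices, that is, on the simplex, this condition is also sufficient. This was deduced in~\cite[Sec.~5]{AO} from a theorem of Dragomir~\cite[Thm.~5.11]{Dragomir}. It is also shown in~\cite{AO} that one interpolant lies below all the others, and this interpolant is proposed there as a tool for lower bounds, following Florea and Nesterov~\cite{FN}.

The lower complexity bound of~\cite{AO} passes from the simplex to the spectraplex by a diagonal embedding. Such an embedding says nothing about noncommuting data, which suggests the following question.

\begin{mdframed}
\begin{center}
\emph{Can interpolability in $\Ent_d(L)$ be certified by inspecting a few points at a time,\\ and at what cost in the constant~$L$?}
\end{center}
\end{mdframed}

\paragraph{Our results.}
The cost is of order $\log(1/\delta)$. We begin with the upper bound.

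\begin{theorem}
\label{th:upper}
Let $L>0$, and let $\cI$ lie in $\Dens_d(\delta)$ and satisfy~\eqref{eq:pair}. Then $\cI$ has an interpolant
\[
F_{\cI}\in\Ent_d\big((2+5\log(1/\delta))L\big).
\]
Moreover, $F_{\cI}\le F$ on $\Dens_d(\delta)$ for every $F\in\Ent_d(L)$ that interpolates~$\cI$.
\end{theorem}

One might hope to remove the logarithm by strengthening~\eqref{eq:pair}, or by adding inequalities in three or more points. The next theorem excludes all such attempts.

\begin{theorem}
\label{th:lower}
Let $L>0$, $d\ge 3$, $k\ge 2$, $\delta\le 1/(2d)$ and $\log(1/\delta)\ge 10^6k^5$. There are data $\cI$ of size $8k+1$, lying in $\Dens_d(\delta)$, such that any $k$ elements of $\cI$ have an interpolant in $\Ent_d(L)$, whereas $\cI$ has an interpolant in $\Ent_d(L')$ only if
\begin{equation}
\label{eq:lower}
L'\ge \frac{L\log(1/\delta)}{3\cdot 10^6\,k^6}.
\end{equation}
\end{theorem}

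Some remarks on these statements follow.
\begin{itemize}
\item[R1.] Fix $k\ge 2$. If any $k$ elements are interpolable with constant $L$, then~\eqref{eq:pair} holds. The two theorems therefore show that the best $k$-point test loses a factor $\Theta(\log(1/\delta))$, uniformly over $d\ge 3$ and $\delta\le 1/(2d)$. For $\delta=1/(2d)$ the loss is $\Theta(\log d)$.
\item[R2.] Take $d=3$ and $\delta\to0$. It follows that there are no numbers $k$ and $C$ for which $k$-wise interpolability in $\Ent_3(L)$ implies interpolability in $\Ent_3(CL)$. On the simplex, $k=2$ and $C=1$ work in all dimensions.
\item[R3.] Very little noncommutativity is needed. In Theorem~\ref{th:lower} all the points $X_i$ are diagonal, and each $G_i$ is real symmetric with one nonzero entry above the diagonal.
\item[R4.] We have not optimized the dependence on $k$ in~\eqref{eq:lower}, and we do not know whether Theorem~\ref{th:lower} extends to $d=2$.
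\end{itemize}

Each of the two assertions of Theorem~\ref{th:upper} does, however, need the logarithm already for $d=2$.

\begin{theorem}
\label{th:qubit}
Let $L>0$ and $\delta\le 1/4$.
\begin{enumerate}
\item There are two-point data in $\Dens_2(\delta)$ that satisfy~\eqref{eq:pair}, but have an interpolant in $\Ent_2(L')$ only if $L'\ge \frac{1}{12}L\log(1/\delta)$.
\item There are two-point data in $\Dens_2(1/4)$, interpolable in $\Ent_2(L)$, with the following property. If an interpolant in $\Ent_2(L')$ lies below all interpolants in $\Ent_2(L)$ on the set $\Dens_2(\delta)$, then $L'\ge\frac{1}{24}L\log(1/\delta)$.
\end{enumerate}
In particular, interpolable data need not have a pointwise minimal interpolant in $\Ent_2(L)$.
\end{theorem}

For oracle complexity the loss is mild, since $\delta$ can be taken polynomially small. In Appendix~\ref{app:risk} we show that a resisting oracle which only maintains~\eqref{eq:pair} on $\Dens_d(\delta)$ yields a valid lower bound, up to the factor in Theorem~\ref{th:upper}. This holds against all methods, including those that query outside $\Dens_d(\delta)$.

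\paragraph{Summary of the approach.}
For Theorem~\ref{th:upper}, we trade~\eqref{eq:pair} for an inequality that involves a resolvent and is \emph{linear} in~$X_i$. The interpolant is the support function of the set cut out by these inequalities. By the resolvent identity, the curvature of each constraint is controlled by its own gradient, and this control survives the summation over Lagrange multipliers.

For Theorem~\ref{th:lower}, we look at a $2\times2$ corner of $X$ at many widely separated scales. At each scale, an entropy-smooth function is close to a linear form in this corner, and convexity makes the matrices of these forms monotone in the semidefinite order. A data point with a nearly rank-one corner reveals only one column of the corresponding matrix. Filling in the hidden entries amounts to the positive semidefiniteness of a long tridiagonal matrix, which cannot be read off from its small principal submatrices.

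\paragraph{Related work.}
Exact pairwise conditions in the Euclidean case are due to Taylor, Hendrickx and Glineur~\cite{THG}; see also Azagra and Mudarra~\cite{AM}. Our interpolant is modeled on the convex-envelope formula of~\cite{ALM}, written in dual form. Zoll and Grimmer~\cite{ZG} obtain pairwise conditions that are tight up to a constant for inexactly smooth functions. Exact interpolation is closely related to the theory of generating sets, in which one asks whether intersections of translates of a convex set are its Minkowski summands; Ivanov~\cite{Ivanov} gives a criterion in the smooth case. We are not aware of earlier bounds, upper or lower, on the loss for the von Neumann entropy.

Statements of the kind excluded in~R2 are known as \emph{finiteness principles}. They hold for the classical smoothness classes~\cite{BS,Fefferman} and for smooth selection problems~\cite{FIL}, and Drake~\cite{Drake} proved versions for smooth strongly convex functions. Those results do not assume that gradients are given. When they are given, two points suffice for Lipschitz-gradient extension by Whitney's theorem, in contrast with Theorem~\ref{th:lower}.

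Several of our tools are borrowed. Lemma~\ref{lem:resolvent} uses the classical distribution that Nussbaum and Szko{\l}a~\cite{NS} attach to a pair of states, and its logarithmic loss is in the spirit of the Falk--Bruch inequality~\cite{FB}. The resolvent constraint is the one in Alberti's variational formula for fidelity~\cite{Alberti}. The recursion in Lemma~\ref{lem:chain} is that of Wall's chain sequences~\cite{Wall}.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} gathers the auxiliary results. Theorems~\ref{th:upper}, \ref{th:lower} and~\ref{th:qubit} are proved in Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:qubit}, respectively. Appendix~\ref{app:risk} treats the minimax risk.

\paragraph{Notation.}
Throughout, $R:=\log(1/\delta)$ and $[N]:=\{1,\dots,N\}$. We write $\|\cdot\|$ for the operator norm, $P_a$ for the projector onto the $a$th coordinate axis, and $\sigma_1,\sigma_2,\sigma_3$ for the Pauli matrices. Multiplying all the $G_i$ by a positive number multiplies all smoothness constants by that number, so each theorem need only be proved for one value of~$L$.

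\section{Building blocks}
\label{sec:prelim}

We use three standard facts; see~\cite{Carlen,Lindblad}. The first is the Gibbs variational principle,
\begin{equation}
\label{eq:gibbs}
\log\tr\exp(\log U+B)=\max_{X\in\Dens_d}\{\ip{B}{X}-D(X,U)\},
\qquad U\in\ri(\Dens_d),\ B\in\Herm^d.
\end{equation}
The second is the Golden--Thompson inequality $\tr\exp(\log U+B)\le\ip{U}{\e^B}$. The third is data processing: $D$ does not increase under quantum channels, and in particular under measurements.

If $F\in\Ent_d(L)$ interpolates $\cI$, then~\eqref{eq:sandwich} gives $\ip{G_j-G_i}{X}\le LD(X,X_i)$ for all $X\in\Dens_d$. By~\eqref{eq:gibbs}, this is~\eqref{eq:pair}, which proves its necessity.

\subsection{Three sources of entropy-smooth functions}

\begin{lemma}
\label{lem:support}
Let $\cA\subset\Herm^d$ be nonempty and compact, and let $F(X)=\max_{A\in\cA}\ip{A}{X}$. Suppose that for each $U\in\ri(\Dens_d)$, some maximizer $A$ of $\ip{\cdot}{U}$ over $\cA$ satisfies
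\[
\tr\exp\big(\log U+L^{-1}(A'-A)\big)\le 1\qquad\forall A'\in\cA.
\]
Then $F\in\Ent_d(L)$, and $G_F(U)$ is the only maximizer at~$U$.
\end{lemma}

\begin{proof}
By~\eqref{eq:gibbs}, we have $\ip{A}{X}\le F(X)\le\ip{A}{X}+LD(X,U)$ on $\Dens_d$. Since $D(X,U)=O(\|X-U\|^2)$ near $U$, the function $F$ is differentiable at $U$ with tangent~$A$. Any other maximizer defines a supporting affine function at $U$, and hence equals~$A$. Finally, a differentiable convex function on a relatively open set is continuously differentiable.
\end{proof}

\begin{lemma}
\label{lem:measure}
Let $B_1,\dots,B_n\succeq0$ be nonzero, with $\sum_iB_i\preceq LI$. Let $\psi_i\in C^1[0,\infty)$ be such that both $\psi_i(s)$ and $s\log s-\psi_i(s)$ are convex. Then $X\mapsto\sum_i\psi_i(\ip{B_i}{X})$ belongs to $\Ent_d(L)$.
\end{lemma}

\begin{proof}
The function is convex and $C^1$. The Bregman divergence of $\psi_i$ is at most $\mathrm{kl}(s,u):=s\log(s/u)-s+u$, which is nonnegative. Append $B_0=LI-\sum_iB_i$ to the family, unless it is zero. The Bregman divergence of our function is then at most $\sum_{i}\mathrm{kl}(\ip{B_i}{X},\ip{B_i}{U})$. This sum is $L$ times the Kullback--Leibler divergence between the outcomes of the measurement $(B_i/L)_i$ on $X$ and on~$U$. By data processing, it is at most $LD(X,U)$.
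\end{proof}

The third source is the commutative interpolation theorem, combined with the diagonal embedding.

\begin{lemma}[{\cite[Secs.~4--5]{AO}, after~\cite{Dragomir}}]
\label{lem:diagonal}
If all the $X_i$ and $G_i$ are diagonal and~\eqref{eq:pair} holds, then $\cI$ has an interpolant in $\Ent_d(L)$. One can take $L\max_{w\in W}\ip{\diag X}{\log w}$, where $W=\conv\{\diag\exp(G_i/L):i\in[N]\}$.
\end{lemma}

\subsection{From exponentials to resolvents}

The following lemma serves as a converse to the Golden--Thompson inequality.

\begin{lemma}
\label{lem:resolvent}
Let $X,X'\in\Dens_d(\delta)$ and $B\in\Herm^d$ satisfy
\[
\tr\exp(\log X+B)\le1,\qquad \tr\exp(\log X'-B)\le 1.
\]
Then $\|B\|\le R$, and $\ip{X}{(KI-B)^{-1}}\le 1/K$ for $K=2+3R$.
\end{lemma}

\begin{proof}
\step{1}. The first hypothesis gives $\log X+B\preceq0$, so that $B\preceq-\log X\preceq RI$. In the same way, the second gives $-B\preceq RI$.

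\step{2}. Put $Z=\log X+B$. Let $(x_a,u_a)$ and $(z_b,v_b)$ be orthonormal eigensystems of $\log X$ and~$Z$. Let $t$ be the random variable that takes the value $z_b-x_a$ with probability $\e^{x_a}|u_a^\dagger v_b|^2$. Since $X$ commutes with $\log X$,
\begin{align*}
\mathbb{E}\,t&=\tr(XZ)-\tr(X\log X)=\ip{X}{B},\\
\mathbb{E}\,t^2&=\tr(XZ^2)-2\tr(X(\log X)Z)+\tr(X\log^2X)=\ip{X}{B^2},\\
\mathbb{E}\,\e^t&=\tr\e^Z\le1.
\end{align*}
Moreover $t\ge-2R$, because $z_b\ge-2R$ and $x_a\le0$.

We claim that $\e^t\ge1+t+t^2/(2+2R)$ for $t\ge-2R$. This is clear for $t\ge0$. For $t=-s\le 0$, it follows from
\[
(2+s)(\e^{-s}-1+s)-s^2=(2+s)\e^{-s}-2+s\ge0;
\]
indeed, this expression vanishes at $s=0$ and has derivative $1-(1+s)\e^{-s}\ge0$. Taking expectations,
\begin{equation}
\label{eq:quadratic}
\ip{X}{B}+\frac{\ip{X}{B^2}}{2+2R}\le0.
\end{equation}

\step{3}. For $b<K$ we have the identity
\begin{equation}
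\label{eq:scalar}
\frac1{K-b}=\frac1K+\frac1{K^2}\Big(b+\frac{b^2}{K-b}\Big).
\end{equation}
Apply it to $B$, use $K-b\ge 2+2R$ on the spectrum of $B$, and conclude by~\eqref{eq:quadratic}.
\end{proof}

\subsection{Monotone chains with hidden entries}
\label{sec:chain}

Fix $k\ge2$ and set
\[
N=8k+1,\qquad\omega=\frac{\pi}{4k},\qquad\beta=\frac1{\cos\omega}.
\]
Let $(a_j,b_j)=(1,2)$ for odd $j$ and $(a_j,b_j)=(2,1)$ for even~$j$. Define the $2\times2$ matrices
\begin{equation}
\label{eq:C}
C_j=-jI_2-P_{b_j}+(-1)^j\frac\beta2\sigma_1,\quad j\in[N],
\qquad\text{so that}\qquad
C_j-C_{j+1}=2P_{a_j}+(-1)^j\beta\sigma_1.
\end{equation}
We would like to make this sequence nonincreasing in the semidefinite order by raising the $(b_j,b_j)$ entry of each~$C_j$. This can be done for any $k$ of the terms, but not for all of them, even approximately.

\begin{lemma}
\label{lem:chain}
The following holds.
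\begin{enumerate}
\item For every $J\subset[N]$ with $|J|\le k$, there are $A_1,\dots,A_N\in\Herm^2$ such that $A_j=C_j+\mu_jP_{b_j}$ with $\mu_j\in[0,1]$ for all $j\in J$, and each difference $A_j-A_{j+1}$ is positive semidefinite with diagonal entries in $[\frac12,\frac32]$.
\item Let $\lambda\ge0$, and let $E_1,\dots,E_N\succeq0$ satisfy $(E_j)_{a_ja_j}\le2\lambda$ and
\[
T_j:=(C_j+E_j)-(C_{j+1}+E_{j+1})+5\lambda I_2\succeq0\qquad\forall j\in[N-1].
\]
Then $\lambda\ge1/(1600k^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{1}. For $j\notin J$, put $A_j=-jI_2$ and $\mu_j=1$. For $j\in J$, let $p_j\le k-1$ be the largest $p\ge0$ with $\{j-p,\dots,j\}\subseteq J$, and put
\[
\mu_j=1-\tan\omega\tan(p_j\omega),\qquad A_j=C_j+\mu_jP_{b_j}.
\]
Since $\omega\le\pi/8$ and $p_j\omega\le\pi/4$, we have $\mu_j\in[\frac12,1]$. In all cases, the diagonal entries of $A_j-A_{j+1}$ are $\mu_j$ and $2-\mu_{j+1}$.

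If $j,j+1\in J$, then the off-diagonal entry is $\pm\beta$, and $p_{j+1}=p_j+1$ gives
\[
\mu_j=\beta\,\frac{\cos((p_j+1)\omega)}{\cos(p_j\omega)},
\qquad
2-\mu_{j+1}=\beta\,\frac{\cos(p_j\omega)}{\cos((p_j+1)\omega)}.
\]
So the determinant is zero. Otherwise, the off-diagonal entry has modulus at most $\beta/2$, and the determinant is at least $\frac12-\frac14\beta^2>0$.

\step{2}. We may assume $\lambda\le1/7$. Put $m_j=(E_j)_{b_jb_j}$. By~\eqref{eq:C} and $a_j=b_{j+1}$,
\[
0\le(T_j)_{b_jb_j}\le m_j+5\lambda,
\qquad
0\le(T_j)_{a_ja_j}\le2-m_{j+1}+7\lambda.
\]
Hence for $j\ge2$ we have $m_j\le3$, and so $|(E_j)_{12}|\le\sqrt{6\lambda}$. It follows that $|(T_j)_{12}|\ge\beta-5\sqrt\lambda$ for $2\le j\le N-1$.

Let $s_j=\sin((j-1)\omega/2)\ge0$, and note that $s_1=s_N=0$. Positive semidefiniteness of $T_j$ gives
\[
s_j^2(m_j+5\lambda)+s_{j+1}^2(2-m_{j+1}+7\lambda)\ge2s_js_{j+1}(\beta-5\sqrt\lambda)
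\qquad\forall j\in[N-1].
\]
When we sum over $j$, the unknowns $m_j$ cancel. Also $\sum_js_js_{j+1}=\cos(\omega/2)\sum_js_j^2$, because $s_{j-1}+s_{j+1}=2\cos(\omega/2)s_j$. Therefore $1+6\lambda\ge\beta\cos(\omega/2)-5\sqrt\lambda$. Since $6\lambda\le3\sqrt\lambda$, we get
\[
8\sqrt\lambda\ge\beta\cos(\omega/2)-1\ge\cos(\omega/2)-\cos\omega\ge\frac{3\omega^2}8-\frac{\omega^4}{24}\ge\frac{\omega^2}3.
\]
Thus $\lambda\ge\omega^4/576\ge1/(1600k^4)$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}
\label{sec:upper}

We take $L=1$ and set $K=2+3R$ and $K'=K+2R=2+5R$.

\subsection{Constructing the interpolant}

Let $\cC$ be the set of pairs $(X,G)\in\Dens_d(\delta)\times\Herm^d$ that are compatible with the data, in the sense that $\cI\cup\{(X,G)\}$ satisfies~\eqref{eq:pair}. It contains~$\cI$. It also contains $(X,G_F(X))$ whenever $X\in\Dens_d(\delta)$ and $F\in\Ent_d(1)$ interpolates~$\cI$. Lemma~\ref{lem:resolvent} with $B=G_i-G$ gives
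\begin{equation}
\label{eq:compatible}
\|G-G_i\|\le R,\qquad\ip{X}{(KI+G-G_i)^{-1}}\le1/K
\qquad\forall(X,G)\in\cC,\ i\in[N].
\end{equation}
In particular, $\cC$ is compact. On the open convex set $\mathcal{O}=\{A: A\prec KI+G\text{ for all }(X,G)\in\cC\}$, define
\[
\Psi(A)=\max_{(X,G)\in\cC}\ip{X}{(KI+G-A)^{-1}}.
\]
This function is convex, since the matrix inverse is operator convex. We put
\begin{equation}
\label{eq:interpolant}
\cA=\{A\in\mathcal{O}:\ \Psi(A)\le1/K,\ \ A\succeq G_1-RI\},
\qquad
F_{\cI}(X)=\max_{A\in\cA}\ip{A}{X}.
\end{equation}
By~\eqref{eq:compatible}, all the $G_i$ belong to~$\cA$. Furthermore,
\begin{equation}
\label{eq:S-bounds}
K\delta I\preceq KI+G-A\preceq K'I\qquad\forall A\in\cA,\ (X,G)\in\cC.
\end{equation}
The left inequality follows from $\Psi(A)\le 1/K$ and $X\succeq\delta I$. The right one follows from $G\preceq G_1+RI\preceq A+2RI$. In particular, $\cA$ is compact.

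By~\eqref{eq:scalar}, we have $(KI+G-A)^{-1}\succeq K^{-1}I+K^{-2}(A-G)$. So $\Psi(A)\le1/K$ implies $\ip{A}{X}\le\ip{G}{X}$ for all $(X,G)\in\cC$, that is,
\begin{equation}
\label{eq:below}
F_{\cI}(X)\le\ip{G}{X}\qquad\forall(X,G)\in\cC.
\end{equation}
Applied to $(X,G_F(X))$, this is the minimality assertion of the theorem. Applied to $(X_i,G_i)$, it shows that $G_i$ is a maximizer in~\eqref{eq:interpolant} at~$X_i$. It remains to verify the hypothesis of Lemma~\ref{lem:support} with constant~$K'$, which will give both smoothness and interpolation.

\subsection{Verifying relative smoothness}

Fix $U\in\ri(\Dens_d)$, a maximizer $A$ of $\ip{\cdot}{U}$ over $\cA$, and any $A'\in\cA$. Put $V=A'-A$.

\step{1}:~\emph{Optimality conditions.}
The matrix $G_1-\frac R2I$ satisfies both constraints in~\eqref{eq:interpolant} strictly, so Lagrange multipliers exist. By Danskin's theorem, $\partial\Psi(A)$ is the convex hull of the gradients of the functions attaining the maximum. Hence there are finitely many pairs $(X^{(l)},G^{(l)})\in\cC$, numbers $\alpha_l\ge0$, and a matrix $Z\succeq0$ such that, with $S_l=KI+G^{(l)}-A$ and $Y_l=S_l^{-1}X^{(l)}S_l^{-1}\succeq 0$,
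\begin{equation}
\label{eq:kkt}
U+Z=\sum_l\alpha_lY_l,
\qquad
\ip{X^{(l)}}{S_l^{-1}}=1/K,
\qquad
\ip{Z}{A-G_1+RI}=0.
\end{equation}
The last identity and $A'\succeq G_1-RI$ give $\ip{Z}{V}\ge0$.

\step{2}:~\emph{One constraint.}
Applying the resolvent identity twice, we get
\[
(S_l-V)^{-1}-S_l^{-1}=S_l^{-1}\big(V+V(S_l-V)^{-1}V\big)S_l^{-1}.
\]
Take the inner product with $X^{(l)}$. The left-hand side becomes nonpositive, because $A'$ is feasible and the constraint is active at~$A$. Also $(S_l-V)^{-1}\succeq I/K'$, by~\eqref{eq:S-bounds} applied to~$A'$. Thus
\[
\ip{Y_l}{V+V^2/K'}\le0.
\]

\step{3}:~\emph{Summation.}
This inequality is linear in $Y_l$, so~\eqref{eq:kkt} yields $\ip{U+Z}{V+V^2/K'}\le0$. The contribution of $Z$ is nonnegative, and hence $\ip{U}{V+V^2/K'}\le0$. By~\eqref{eq:S-bounds} we have $V\preceq K'I$, and $\e^t\le1+t+t^2$ for $t\le1$. The Golden--Thompson inequality now gives
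\[
\tr\exp(\log U+V/K')\le\ip{U}{\e^{V/K'}}\le1+\frac1{K'}\ip{U}{V+V^2/K'}\le1.
\]
By Lemma~\ref{lem:support}, $F_{\cI}\in\Ent_d(K')$ and $G_{F_{\cI}}(X_i)=G_i$ for all $i\in[N]$. \qed

\medskip
If minimality is not needed, the same proof works with $\cI$ in place of~$\cC$. By Schur complements, the resulting interpolant is the value of a semidefinite program of size $O(Nd)$.

\section{Proof of Theorem~\ref{th:lower}}
\label{sec:lower}

We place the $j$th matrix of Section~\ref{sec:chain} at the $j$th scale of a $2\times 2$ corner. Section~\ref{sec:instance} defines the data. In Section~\ref{sec:subsets} we interpolate any $k$ of its elements with constant $L=3N$, and in Section~\ref{sec:gap} we bound from below the constant needed for all of them.

\subsection{Constructing the hard data}
\label{sec:instance}

Regard $\Herm^2$ as the upper-left corner of $\Herm^d$, and let $P=P_1+P_2$. For $Y\in\Herm^2$ with $Y\succeq0$ and $\tr Y\le1$, write
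\[
[Y]:=Y+\frac{1-\tr Y}{d-2}(I-P)\in\Dens_d.
\]
Set $M=R/(7N)$ and $\veps_j=\e^{-3Mj}$. Since $N\le9k$ and $R\ge10^6k^5$, we have $M>1600k^4$. For $j\in[N]$, define
\[
\kappa_j=(\e^{-M}-\e^{-2M})\veps_j,
\qquad
r_j=\sum_{i=j}^{N-1}\kappa_i\in[0,\veps_j],
\qquad
Q_j=\veps_jP-\tfrac12\veps_j^2I.
\]
The data are
\begin{equation}
\label{eq:data}
X_j=\big[(\veps_j-\delta)P_{a_j}+\delta P_{b_j}\big],
\qquad
G_j=MC_j+Q_j-r_jI,
\qquad j\in[N].
\end{equation}
They lie in $\Dens_d(\delta)$, because $\veps_j\ge\veps_N=\delta^{3/7}\ge2\delta$ and $(1-\veps_j)/(d-2)\ge1/(2d)\ge\delta$.

\subsection{Interpolating small subsets}
\label{sec:subsets}

\begin{proposition}
\label{prop:subsets}
For every $J\subset[N]$ with $|J|=k$, the data $\{(X_j,G_j)\}_{j\in J}$ have an interpolant in $\Ent_d(3N)$.
\end{proposition}

\begin{proof}
Take $A_j$ and $\mu_j$ from the first part of Lemma~\ref{lem:chain}, and put $B_i=A_i-A_{i+1}$. The interpolant will be a sum $F_1+F_2$. The first term follows the chain $(A_j)$ from scale to scale, and the second conceals the entries~$\mu_j$, which depend on~$J$.

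\step{1}:~\emph{Following the chain.}
For $i\in[N-1]$, let $\psi_i\in C^1[0,\infty)$ vanish on $[0,\e^{-2M}\veps_i]$, satisfy $\psi_i''(s)=1/s$ on $(\e^{-2M}\veps_i,\e^{-M}\veps_i)$, and be affine afterwards. Integration gives $\psi_i(s)=Ms-\kappa_i$ for $s\ge\e^{-M}\veps_i$. Define
\[
F_1(X)=M\ip{A_N}{X}+\sum_{i=1}^{N-1}\psi_i(\ip{B_i}{X}).
\]
Since $B_i\succeq0$ and $\tr B_i\le3$, Lemma~\ref{lem:measure} gives $F_1\in\Ent_d(3N-3)$.

The matrix $X_j$ is diagonal, so $\ip{B_i}{X_j}\in[\frac12\veps_j,\frac32\veps_j]$. For $i<j$ this number lies in the interval where $\psi_i=0$. For $i\ge j$ it lies in the interval where $\psi_i(s)=Ms-\kappa_i$. Therefore
\begin{equation}
\label{eq:F1}
G_{F_1}(X_j)=MA_N+\sum_{i=j}^{N-1}(MB_i-\kappa_iI)=MA_j-r_jI.
\end{equation}

\step{2}:~\emph{Concealing the free entries.}
For $j\in J$, let $G_j'=Q_j-M\mu_jP_{b_j}$. We check that the diagonal data $\{(X_j,G_j')\}_{j\in J}$ satisfy~\eqref{eq:pair} with constant~$1$. Fix distinct $i,j\in J$ and put $\tau=\veps_j-\veps_i$, so that $\veps_N\le|\tau|\le1$.

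Subtracting $M\mu_jP_{b_j}$ from $Q_j$ can only decrease the left-hand side of~\eqref{eq:pair}. Subtracting $M\mu_iP_{b_i}$ from $Q_i$ affects only the coordinate $b_i$, where $X_i$ has mass $\delta$ and the entry of $Q_j-Q_i$ is at most~$1$. Thus
\[
\ip{X_i}{\exp(G_j'-G_i')}\le\ip{X_i}{\exp(Q_j-Q_i)}+\delta\e^{M+1}.
\]
Now $Q_j-Q_i=\tau(P-\veps_iI)-\frac12\tau^2I$. Under the distribution $\diag X_i$, the diagonal of $P$ is a Bernoulli variable with mean~$\veps_i$. By Hoeffding's lemma,
\[
\ip{X_i}{\exp(Q_j-Q_i)}\le\e^{\tau^2/8-\tau^2/2}\le1-\tau^2/4.
\]
Finally, $\tau^2/4\ge\e^{-6MN}/4=\delta\e^{MN}/4\ge\delta\e^{M+1}$. This verifies~\eqref{eq:pair}.

Lemma~\ref{lem:diagonal} therefore provides $F_2\in\Ent_d(1)$ with $G_{F_2}(X_j)=G_j'$ for $j\in J$. The sum $F_1+F_2$ belongs to $\Ent_d(3N)$. By~\eqref{eq:F1} and $A_j=C_j+\mu_jP_{b_j}$, its tangent at $X_j$ is $G_j$ for every $j\in J$.
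\end{proof}

\subsection{Bounding the smoothness constant}
\label{sec:gap}

Let $F\in\Ent_d(L')$ interpolate all of~\eqref{eq:data}, and put $\lambda=\max\{L',1\}/M$. We extract from $F$ matrices $E_j$ as in the second part of Lemma~\ref{lem:chain}. Define the rescaled slices
\[
f_j(Y)=\frac{F([\veps_jY])}{M\veps_j}-\nu_j,\quad Y\in\Dens_2,
\qquad\text{where}\quad
\nu_j=\frac{\veps_j^2/2-r_j}{M\veps_j}.
\]
Note that $|\nu_j|\le1/M\le\lambda$.

\step{1}:~\emph{Each slice is nearly affine.}
For $Y\in\Dens_2$ we have $D([\veps_jY],[\veps_jI_2/2])=\veps_jD(Y,I_2/2)\le\veps_j\log2$. So~\eqref{eq:sandwich} at $U=[\veps_jI_2/2]$ provides $H_j\in\Herm^2$ with
\begin{equation}
\label{eq:affine}
\ip{H_j}{Y}-\lambda\le f_j(Y)\le\ip{H_j}{Y}\qquad\forall Y\in\Dens_2.
\end{equation}

\step{2}:~\emph{The data constrain each slice.}
By~\eqref{eq:data}, $\ip{G_j}{[\veps_jY]}=M\veps_j(\ip{C_j}{Y}+\nu_j)$. Hence $f_j(Y)\ge\ip{C_j}{Y}$ on $\Dens_2$, with equality at the matrix $Y_j$ for which $X_j=[\veps_jY_j]$. By~\eqref{eq:affine}, the matrix $E_j:=H_j-C_j$ satisfies $E_j\succeq0$ and $\ip{E_j}{Y_j}\le\lambda$. Since $Y_j\succeq\frac12P_{a_j}$, we get $(E_j)_{a_ja_j}\le2\lambda$.

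\step{3}:~\emph{The slices are nearly monotone.}
By~\eqref{eq:sandwich} at $U=X_N$,
\[
F([0])\le\ip{G_N}{[0]}+L'D([0],X_N)=-\tfrac12\veps_N^2-L'\log(1-\veps_N)\le2L'\veps_N.
\]
With $\theta=\e^{-3M}$, we have $[\veps_{j+1}Y]=\theta[\veps_jY]+(1-\theta)[0]$. Convexity of $F$ therefore gives
\[
\frac{F([\veps_{j+1}Y])}{\veps_{j+1}}\le\frac{F([\veps_jY])}{\veps_j}+2L'
\qquad\forall j\in[N-1].
\]
Thus $f_{j+1}\le f_j+4\lambda$, and~\eqref{eq:affine} yields $H_{j+1}\preceq H_j+5\lambda I_2$.

\step{4}:~\emph{Conclusion.}
Lemma~\ref{lem:chain} now gives $\max\{L',1\}\ge M/(1600k^4)$. The right-hand side exceeds~$1$, so the same bound holds for~$L'$. Comparing with the constant $L=3N$ of Proposition~\ref{prop:subsets}, and using $N\le 9k$,
\[
\frac{L'}{L}\ge\frac{M}{4800Nk^4}=\frac{R}{33600N^2k^4}\ge\frac{R}{3\cdot10^6\,k^6}.
\]
This is~\eqref{eq:lower}. \qed

\section{Proof of Theorem~\ref{th:qubit}}
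\label{sec:qubit}

Identify $\Dens_2$ with the unit ball of $\R^3$ by writing $X=\frac12(I+x\sigma_1+y\sigma_2+z\sigma_3)$ and $v=(x,y,z)$. Then $\Dens_2(\delta)$ is the ball of radius $z_0=1-2\delta$. The function $h$ is radial, with radial derivative $\artanh|v|$. Its Hessian has eigenvalues $1/(1-|v|^2)$ and $\artanh(|v|)/|v|$, whence
\begin{equation}
\label{eq:hessian}
\nabla^2h(v)\succeq\max\{1,\artanh|v|\}\,I_3.
\end{equation}
Also $D(v,0)\le\min\{\log2,|v|^2\}$. Averaging~\eqref{eq:sandwich} over the points $\pm v$, with $U$ the center of the ball, we get
\begin{equation}
\label{eq:midpoint}
\tfrac12\big(F(v)+F(-v)\big)\le F(0)+L'\min\{\log2,|v|^2\}
\qquad\forall F\in\Ent_2(L').
\end{equation}

\subsection{Pairwise inequalities}

Take $L=1$ and $\Lambda=\artanh z_0=\frac12\log\frac{1-\delta}\delta\ge R/3$. Let $X_\pm$ be the points $(0,0,\pm z_0)$, and let $G_\pm=\pm\frac\Lambda2(\sigma_1+\sigma_3)$. With $c=\log(2\cosh\Lambda)$, we have $\log X_\pm=\pm\Lambda\sigma_3-cI$. Hence
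\[
\log X_\pm+G_\mp-G_\pm=\mp\Lambda\sigma_1-cI,
\]
and~\eqref{eq:pair} holds with equality.

Let $F\in\Ent_2(L')$ be an interpolant. By convexity, $F(v)\ge\frac\Lambda2|x+z|$ everywhere, and $F(0)\le\frac12(F(X_+)+F(X_-))\le\frac\Lambda2$. Then~\eqref{eq:midpoint} at $v=(1,0,1)/\sqrt2$ gives $\Lambda/\sqrt2\le\Lambda/2+L'\log2$. Thus $L'\ge\Lambda/4\ge R/12$, which proves the first assertion.

\subsection{Pointwise minimal interpolant}

Take $L=2$ and $s=\sqrt\delta/10$. The data are the points $(\pm\frac12,0,0)$ with the tangents $\pm s\sigma_1$. We construct two interpolants, each of which is small near one pole of the ball.

\step{1}:~\emph{Two interpolants.}
Define
\[
w(z)=\frac4R+\frac{1-z}{\sqrt\delta},
\qquad
F_+(v)=
\begin{cases}
\dfrac{x^2}{2w(z)}+\dfrac{s^2w(z)}2,&|x|\le sw(z),\\[1.5ex]
s|x|,&\text{otherwise}.
\end{cases}
\]
Since $\delta\le1/4$, we have $0<w\le4/\sqrt\delta$ on the ball. So $sw<\frac12$, and $F_+$ interpolates the data.

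The function $F_+$ is $C^1$, and it is $C^2$ on each of the three convex pieces cut out by the planes $x=\pm sw(z)$. Its Hessian vanishes on the outer pieces. On the middle piece it equals $w^{-1}qq^\top$, where $q=(1,0,x/(w\sqrt\delta))$ and $|q|^2\le 1.01$.

If $1-z\ge\sqrt\delta$, then $w\ge1$. Otherwise $\artanh|v|\ge\frac12\log\frac1{1-z}\ge R/4\ge1/w$. In both cases~\eqref{eq:hessian} gives $0\preceq\nabla^2F_+\preceq2\nabla^2h$. Integrating along segments, we get $F_+\in\Ent_2(2)$. By symmetry, $F_-(x,y,z):=F_+(x,y,-z)$ is also an interpolant in $\Ent_2(2)$.

\step{2}:~\emph{Lying below both.}
Since $R\sqrt\delta\le2/\e$, we have $w(z_0)=4/R+2\sqrt\delta\le6/R$. Hence $F_\pm(0,0,\pm z_0)\le3s^2/R$. Let $F\in\Ent_2(L')$ be an interpolant that lies below $F_+$ and $F_-$ on $\Dens_2(\delta)$. By convexity, $F(0)\le3s^2/R$, and $F(v)\ge s|x|$ everywhere. The point $v=(6s/R,0,0)$ lies in the ball, and~\eqref{eq:midpoint} at this point gives
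\[
\frac{6s^2}R\le\frac{3s^2}R+\frac{36s^2L'}{R^2}.
\]
Thus $L'\ge R/12=LR/24$, which proves the second assertion. For $R>24$ this excludes $L'=L$, so these data have no pointwise minimal interpolant in $\Ent_2(L)$. \qed

\appendix
\section{Pairwise-consistent resisting oracles}
\label{app:risk}

Let $\Risk_d^{\mathsf H}(T,L)$ be the minimax risk studied in~\cite{AO}. It is the smallest worst-case value of $F(X_{T+1})-\inf F$ over $\Ent_d(L)$, among deterministic methods that learn $G_F$ at $T$ interior points and then report $X_{T+1}\in\Dens_d$. It is proportional to~$L$.

We compare it with the value $\Risk^{\mathsf{pair}}_{d,\delta}(T,L)$ of a finite-dimensional game in which no function appears. In rounds $t=1,\dots,T+1$, a player chooses $X_t\in\Dens_d(\delta)$ and an oracle replies with $G_t\in\Herm^d$. The oracle then names one more pair $(X_\star,G_\star)$ with $X_\star\in\Dens_d(\delta)$. The $T+2$ pairs must satisfy~\eqref{eq:pair}, and the player pays $\ip{G_{T+1}}{X_{T+1}}-\ip{G_\star}{X_\star}$.

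\begin{proposition}
Let $\eta=d\delta<1$. Then
\[
(1-\eta)\Risk_d^{\mathsf H}(T,L)-L\eta\log\frac{\e}{\eta}
\;\le\;\Risk^{\mathsf{pair}}_{d,\delta}(T,L)
\;\le\;(2+5R)\,\Risk_d^{\mathsf H}(T,L).
\]
\end{proposition}

\begin{proof}
The depolarizing channel $\cN(X)=(1-\eta)X+\delta I$ is an affine bijection of $\Dens_d$ onto $\Dens_d(\delta)$.

\step{1}. Take a method whose error on $\Ent_d(L')$ is at most $\rho$, where $L'=(2+5R)L$. When it queries or reports $U_t$, play $X_t=\cN(U_t)$. Hand each reply to the method in the form $(1-\eta)G_t+\delta\tr(G_t)I$. When the game ends, Theorem~\ref{th:upper} provides $F\in\Ent_d(L')$ interpolating all $T+2$ pairs. By data processing, $F\circ\cN\in\Ent_d(L')$, and the method has received exactly the tangents of $F\circ\cN$. So the payment $F(X_{T+1})-F(X_\star)$ is at most~$\rho$. This proves the right inequality.

\step{2}. Take a strategy that always pays at most $\rho$, and answer it with the tangents of some $F\in\Ent_d(L)$. Then $F(X_{T+1})-F(\cN(X))\le\rho$ for every $X\in\Dens_d$. By~\eqref{eq:sandwich} at $U=\cN(X)$ and operator monotonicity of the logarithm,
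\begin{align*}
0\le(1-\eta)F(X)+\eta F(I/d)-F(\cN(X))
&\le L\big((1-\eta)D(X,\cN(X))+\eta D(I/d,\cN(X))\big)\\
&\le L\Big((1-\eta)\log\frac1{1-\eta}+\eta\log\frac1\eta\Big)
\le L\eta\log\frac\e\eta.
\end{align*}
Report $\hat X=\cN^{-1}(X_{T+1})$. Using the upper bound at $\hat X$ and the lower bound at $X$, we obtain $(1-\eta)(F(\hat X)-F(X))\le\rho+L\eta\log(\e/\eta)$ for all $X\in\Dens_d$. This proves the left inequality.
\end{proof}

With $\delta=(dT)^{-c}$ for a constant $c>1$, the game therefore determines the minimax risk up to a factor $O(\log(dT))$ and a polynomially small additive term.

\end{document}
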